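# SHORT MESSAGES COST A WORST-CASE FACTOR OF THREE IN DISTRIBUTED LINEAR ESTIMATION WITH SPATIALLY CORRELATED GAUSSIAN NOISES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study estimation and tracking of an $L$-dimensional parameter in a fixed, connected, undirected network of $N$ nodes, where messages travel one hop per time slot. The observation model is linear and known at design time. The noises are Gaussian, independent over time, and arbitrarily correlated in space. The best possible performance is that of flooding all raw observations. We construct a linear protocol in which every node broadcasts $O(\epsilon^{-1}L^2\log^3N)$ real numbers per slot and is, at every time, at least as well informed as under flooding slowed down by the factor $3+\epsilon$. In particular, every node tracks a random walk with at most $3+\epsilon$ times the steady-state error covariance of flooding, and estimates a static parameter with at most $3+\epsilon$ times its information deficit. The constant 3 is optimal in both statements. On some networks with Markov noises, every smaller constant requires $\Omega(N)$ linear combinations, or $\Omega(N)$ arbitrarily encoded bits, per message.

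***Index Terms*—** Correlated noises, distributed estimation, distributed tracking, Fisher information, message size

## 1. INTRODUCTION

A central aim of distributed estimation is to obtain the benefit of all the data in a network without sending all the data. Weng and Djurić [1] gave a recursion that approaches the centralized estimator when the noises are Markov with respect to the network. They asked how fast this happens, how the answer depends on the network, and what can be done for a general noise covariance. We consider these questions for the best possible algorithm.

A node cannot use an observation made $r$ hops away until $r$ slots have passed. The ultimate benchmark is therefore *flooding*, in which all raw observations are forwarded along shortest paths. Flooding needs messages whose size is proportional to $N$. We ask how much is lost when the messages are short.

For independent noises and a static parameter, running consensus [2] and consensus+innovations [3] are asymptotically efficient. Consensus and diffusion Kalman filters [4, 5] treat moving parameters, but we know of no bound that keeps their error within a universal factor of flooding. On trees with independent noises, relaying partial sums makes optimal use of the data for a static parameter [6]. Tree-based aggregation is also used in decentralized optimization [7, 8]. Aggregating everything at one root works for any covariance, but the resulting estimate may be stale by the diameter of the network. The strongest general guarantee that we can extract from earlier work uses the sparse covers of Awerbuch and Peleg [9]. They place every ball of radius $r$ inside a cluster of radius $O(kr)$, with $O(kN^{1/k})$ clusters per node. Computing a sufficient statistic in each cluster then imitates flooding, but with polylogarithmic messages the slowdown is $O(\log N/\log\log N)$.

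In this paper, we show that the worst-case slowdown is the constant 3. For a known linear model with temporally independent Gaussian noises, Theorem 1 attains $3+\epsilon$ with polylogarithmic messages, on every graph and for every spatial covariance. Theorem 2 transfers this guarantee to every inference task at a node, including estimation and tracking. Theorem 3 shows that, in the worst case, a constant below 3 requires messages of the same order of size as flooding. Unlike the recursion of [1], our protocol is designed with knowledge of the whole model.

The main idea is that a node does not need the sufficient statistic of its own neighborhood. Any statistic that is at least as informative will do. We prove that among any $2L$ linear statistics, however correlated, one is dominated by the others taken together. Hence, wherever many statistics compete for a node, a few of them can stand in for most of the rest. We combine this fact with known tools: the sampling argument of Clarkson [10] in the form given by Gärtner and Welzl [11], and doubling selection probabilities as in [12]. The passage through an overlapping ball, which produces the number 3, is familiar from clustering [13].

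Section 2 formulates the problem, and Section 3 constructs the protocol. Section 4 contains the theorems and their proofs. Two examples are worked out in Section 5, and Section 6 concludes.

Our notation is as follows: $A\preceq A'$ means that $A'-A$ is positive semidefinite; $P_U$ is the orthogonal projection onto a subspace $U$; $d(i,j)$ is the graph distance; $\mathcal B(i,r)=\{j:d(i,j)\le r\}$; $\Delta$ is the diameter; $h(\cdot)$ and $I(\cdot\,;\cdot)$ are differential entropy and mutual information in nats; and all constants in $O(\cdot)$ are absolute.

## 2. PROBLEM FORMULATION

Let $G$ be a connected undirected graph with $N\ge2$ nodes. In slot $t=1,2,\dots$, node $i$ observes

$$y_{i,t}=H_i\theta_t+w_{i,t}\in\mathbb R^M,\qquad \theta_t\in\mathbb R^L. \tag{1}$$

In stacked form, $y_t=H\theta_t+w_t$. The vectors $w_t\sim\mathcal N(0,\Sigma)$ are independent over time, and $\Sigma$ is any positive definite matrix. The sequence $(\theta_t)$ is deterministic, or random and independent of the noises. We assume that $G$, $H$ and $\Sigma$ are known to the designer, and that $J=H^\top\Sigma^{-1}H$ is nonsingular.

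A message sent in slot $t$ may depend on everything its sender has observed or received up to slot $t$, and it is received in slot $t+1$. A protocol is *linear of size $B$* if each message consists of at most $B$ linear combinations of these data, with deterministic coefficients. It is *digital of size $B$* if each message is an arbitrary, possibly randomized, function with at most $2^B$ values. Our protocol broadcasts the same message to all neighbors. Our lower bounds allow a different message on every link.

Consider one slot and drop its index. Put $\bar H=\Sigma^{-1/2}H$ and $\bar y=\Sigma^{-1/2}y$. A linear statistic $Z=Ay$ is equivalent to $P_U\bar y$, where $U$ is the row space of $A\Sigma^{1/2}$. Its Fisher information is

$$J(Z)=\bar H^\top P_U\bar H. \tag{2}$$

A family of statistics is again a statistic, and its subspace is the sum of their subspaces. We say that a family *dominates* $Z$ if its information is at least $J(Z)$ in the order $\preceq$. Enlarging the family preserves domination. The *fusion* of a statistic or family with subspace $U$ is the $L$-vector

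$$F=\bar H^\top P_U\bar y\sim\mathcal N\big(\bar H^\top P_U\bar H\,\theta,\ \bar H^\top P_U\bar H\big). \tag{3}$$

It is a linear function of the family and has the same information. The empty family has fusion zero.

For $\mathcal B=\mathcal B(i,r)$, the fusion of the observations in $\mathcal B$ and its information are

$$Z_{i,r}=H_{\mathcal B}^\top\Sigma_{\mathcal B}^{-1}y_{\mathcal B},\qquad J_i(r)=H_{\mathcal B}^\top\Sigma_{\mathcal B}^{-1}H_{\mathcal B}, \tag{4}$$

where $\Sigma_{\mathcal B}$ is the covariance of the noises in $\mathcal B$. At time $s+a$, we say that the data $y_s$ have *age* $a$. Under flooding, which is linear of size $MN$, node $i$ has information $J_i(r)$ at age $r$.

**Definition.** A linear protocol has *stretch* $c\ge1$ if, for all $i$, $s$ and integers $r\ge0$, node $i$ can compute by time $s+\lfloor cr\rfloor$ a linear statistic of $y_s$ with information at least $J_i(r)$.

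Our objective is to make the stretch small with short messages.

## 3. THE PROPOSED ESTIMATION ALGORITHM

We design a schedule that specifies which statistics of $y_s$ each node broadcasts at each age. Every broadcast is an $L$-vector, and the same schedule is used for every $s$. Thus, if each node has at most $b$ broadcasts in the schedule, the protocol has size at most $bL$.

Fix $\epsilon\in(0,1]$ and set

$$\eta=\epsilon/7,\qquad m=\lceil2\log_2N\rceil+1,\qquad p_j=2^{j-m},\quad j=1,\dots,m. \tag{5}$$

Then $p_1\le N^{-2}$ and $p_m=1$. The design uses $m$ random *rounds* in each stage. These rounds are carried out offline and consume no time slots. We use the radii

$$\mathcal R=\{\min(\Delta,\lfloor(1+\eta)^k\rfloor):k=0,1,\dots\}. \tag{6}$$

For each integer $1\le r\le\Delta$, there is $r'\in\mathcal R$ with $r\le r'\le(1+\eta)r$.

**Stage 1: gathering.** We treat each $r\in\mathcal R$ separately. Initially, all nodes are live. Round $j$ has two steps.

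1. Each live node is selected independently with probability $p_j$. Selected nodes become *centers* and cease to be live.
2. An unselected live node $i$ retires if there is $v\in\mathcal B(i,r)$ such that $Z_{i,r}$ is dominated by the family $\{Z_{k,r}\}$, where $k$ ranges over the centers of this round that lie in $\mathcal B(v,r)$. We record $v(i,r)=v$.

For a center $i$, we put $v(i,r)=i$. After round $m$, no node is live.

For each center $k$, the vector $Z_{k,r}$ is a sum of one term per node of $\mathcal B(k,r)$. We accumulate it along a shortest-path tree, with a node at depth $\ell\ge1$ broadcasting its partial sum at age $r-\ell$. The center has $Z_{k,r}$ at age $r$ and sends it back down the tree. By age $2r$, every node $v$ has the statistics of all centers in $\mathcal B(v,r)$. It broadcasts their fusion $F_{v,r}$ at age $2r$. By construction,

$$J(F_{v(i,r),r})\succeq J_i(r),\qquad d(v(i,r),i)\le r. \tag{7}$$

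**Stage 2: delivery.** Sending every $F_{v(i,r),r}$ to its node $i$ could overload the intermediate nodes, so we thin these transmissions as well. Put $\mu=(1+\eta)^{1/m}$ and divide the positive integer ages into *blocks*

$$\mathcal A_k=\{a:\mu^k\le a<\mu^{k+1}\},\qquad k=0,1,\dots. \tag{8}$$

There is one *request* for each pair $(i,r)$ with $r\in\mathcal R$. A request has a statistic, a start node that broadcasts this statistic, and the start age of that broadcast. Initially these are $F_{v(i,r),r}$, $v(i,r)$ and $2r$. Its *route* consists of the nodes after the start node on a fixed shortest path to $i$. If the start age is $a$, the request is *due* at the $\ell$th node of its route at age $a+\ell$. A request with an empty route is served. The other requests are initially live. Round $j$ has three steps.

1. Each live request is selected independently with probability $p_j$. Its statistic is then relayed along its whole route without waiting, and the request is served.
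2. For every node $v$ and every block $\mathcal A_k$ that meets $[1,4\Delta]$, node $v$ fuses the statistics selected in this round that reach it at an age in $\mathcal A_k$. It broadcasts the fusion $F'_{v,k,j}$ at age $\max\mathcal A_k$.
3. An unselected live request is *covered* at a node $v$ of its route if $F'_{v,k,j}$ dominates its statistic, where $\mathcal A_k$ is the block in which it is due at $v$. If it is covered somewhere, take the last such $v$ on its route. Its statistic, start node and start age become $F'_{v,k,j}$, $v$ and $\max\mathcal A_k$, and its route is shortened to the part after $v$.

For a static parameter, the estimate is formed as follows. Let $F_{i,s,t}$ be the fusion of all statistics of $y_s$ that node $i$ holds at time $t$. Then

$$\hat\theta_{i,t}=\Big(\sum_{s=1}^tJ(F_{i,s,t})\Big)^{-1}\sum_{s=1}^tF_{i,s,t}. \tag{9}$$

For a moving parameter, the same vectors serve as the measurements of a filter.

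## 4. ANALYSIS

We first bound the stretch and the message size. We then derive the statistical consequences, and finally prove that the constant 3 cannot be improved.

**Theorem 1.** *For every model of Section 2 and every $\epsilon\in(0,1]$, the protocol of Section 3 has stretch $3+\epsilon$. With probability at least $1/2$ over the design, its size is*

$$B=O\big(\epsilon^{-1}L^2\log^2N\,\log(2\Delta)\big). \tag{10}$$

The bound does not depend on $M$, $H$ or $\Sigma$. The size can be checked at design time, and the design repeated if necessary. The proof uses two lemmas.

**Lemma 1.** *In any finite family of linear statistics, at most $2L-1$ members are not dominated by the family of the remaining members.*

*Proof:* Keep only the undominated members. They remain undominated in this smaller family. Let their subspaces be $U_1,\dots,U_n$, with $n\ge1$. By (2), for each $k$ there is $s_k$ in the range of $\bar H$ such that

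$$\|P_{U_k}s_k\|>\|P_{\sum_{l\ne k}U_l}\,s_k\|.$$

Let $u_k=P_{U_k}s_k/\|P_{U_k}s_k\|$ and $W_k=\operatorname{span}\{u_l:l\ne k\}$. Then

$$\langle u_k,s_k\rangle>\|P_{W_k}s_k\|. \tag{11}$$

In particular, $u_k\notin W_k$. Hence $u_1,\dots,u_n$ form a basis of their span $W$. Let $u_1^*,\dots,u_n^*$ be the dual basis in $W$. Replacing $s_k$ by $P_Ws_k$ preserves (11), so we may assume that all $s_k$ lie in a subspace $S\subseteq W$ with $\dim S\le L$. Computing the trace of $P_S$ on $W$ gives

$$\sum_{k=1}^n\langle u_k^*,P_Su_k\rangle=\dim S\le L. \tag{12}$$

We show that every term exceeds $1/2$.

Fix $k$, and write $u=u_k$, $s=s_k$ and $z=u_k^*/\|u_k^*\|$. The vector $z$ is a unit normal to $W_k$ in $W$, so (11) implies

$$\langle u,s\rangle^2+\langle z,s\rangle^2>\|s\|^2.$$

Since $s\in S$, the Gram matrix of $P_Su$ and $P_Sz$ has an eigenvalue greater than 1. The identity minus this matrix has nonnegative diagonal entries and is not positive semidefinite. Its determinant is therefore negative. With $g=\langle z,P_Su\rangle$, we obtain

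$$g^2>\|u-P_Su\|^2\,\|z-P_Sz\|^2\ge(\langle z,u\rangle-g)^2, \tag{13}$$

where the second step is the Cauchy–Schwarz inequality. Since $\langle z,u\rangle=1/\|u_k^*\|>0$, (13) gives $g>\langle z,u\rangle/2$. Thus $\langle u_k^*,P_Su_k\rangle>1/2$, and (12) yields $n<2L$. □

For independent scalar observations, Lemma 1 reduces to the familiar fact that fewer than $2L$ leverages exceed $1/2$. We need the general form even when $\Sigma$ is diagonal, because the statistics of overlapping balls are correlated.

**Lemma 2.** *Consider sets of items $E_1,\dots,E_m$ with $|E_1|\le N^2$. Before round $j$, the past determines $E_j$, a partition of $E_j$ into at most $\beta$ groups, and a linear statistic for each item. In round $j$, each item of $E_j$ is selected independently with probability $p_j$. Suppose that every item of $E_{j+1}$ is an item of $E_j$ whose statistic was not dominated by the selected items of its group. Then, with probability at least $1-1/(2N^2)$, the total number of selected items is $O(\beta L\log N)$.*

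*Proof:* Condition on the past before round $j$. For $R\subseteq E_j$, let $V(R)$ count the items that are not dominated by the members of $R$ in their group. The function $V$ is nonincreasing in $R$, and it counts no member of $R$.

Let $R_p$ contain each item independently with probability $p$. Let $\pi_k$ be the probability that item $k$ is not dominated by the members of $R_p\setminus\{k\}$ in its group. This event is independent of whether $k\in R_p$. Lemma 1, applied to the sampled part of each group, gives $p\sum_k\pi_k\le2L\beta$. Hence

$$\mathrm E[V(R_p)]=(1-p)\sum_k\pi_k\le2L\beta/p. \tag{14}$$

For an integer $\ell\ge1$, the set $R_p$ can be coupled to contain $\ell$ independent copies of $R_{p/\ell}$. By monotonicity and Markov's inequality,

$$\Pr\{V(R_p)>4L\beta\ell/p\}\le2^{-\ell}. \tag{15}$$

For $j<m$, put $Y_j=\lceil p_j|E_{j+1}|/(4L\beta)\rceil$. By (15), $\Pr\{Y_j>\ell\mid\text{past}\}\le2^{-\ell}$, and so $\mathrm E[(3/2)^{Y_j}\mid\text{past}]\le3$. Consequently, except with probability $1/(4N^2)$,

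$$\sum_jY_j\le\frac{m\ln3+\ln(4N^2)}{\ln(3/2)}.$$

On this event, since $p_{j+1}=2p_j$,

$$\sum_{j=1}^mp_j|E_j|\le1+8L\beta\sum_jY_j=O(\beta L\log N). \tag{16}$$

Let $X_j$ be the number selected in round $j$. It is conditionally binomial, so $\mathrm E[e^{X_j}\mid\text{past}]\le e^{(e-1)p_j|E_j|}$. Therefore, except with probability $1/(4N^2)$,

$$\sum_jX_j\le(e-1)\sum_jp_j|E_j|+\ln(4N^2).$$

Together with (16), this proves the lemma. □

*Proof of Theorem 1:* We first consider the stretch. The statistic of request $(i,r)$ initially has information at least $J_i(r)$ by (7), and it is only ever replaced by a statistic that dominates it.

Call the start age plus the length of the route the *arrival age*. It is initially at most $3r$. When a request restarts at a node where it was due at age $a\in\mathcal A_k$, its arrival age grows by $\max\mathcal A_k-a\le(\mu-1)a$. Since $a$ is at most the arrival age, the latter is multiplied by at most $\mu$. This happens at most once per round. The arrival age therefore never exceeds

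$$3r\mu^m=3(1+\eta)r\le4\Delta.$$

In particular, Stage 2 provides a fusion for every block in which a request is due. Each scheduled broadcast uses only statistics that its sender has by then. All requests are eventually served, because $p_m=1$.

For an arbitrary integer $1\le r\le\Delta$, use $r'\in\mathcal R$ with $r\le r'\le(1+\eta)r$. Node $i$ has information at least $J_i(r')\succeq J_i(r)$ at an integer age of at most $3(1+\eta)^2r\le(3+\epsilon)r$. The cases $r=0$ and $r>\Delta$ are immediate.

Next, we count the broadcasts of a node $v$. In Stage 1, fix $r$ and let $E_j$ be the live nodes in $\mathcal B(v,r)$, forming a single group. The retirement rule gives the hypothesis of Lemma 2. Thus $v$ belongs to the balls of $O(L\log N)$ centers. It makes at most two broadcasts for each of them, and one for $F_{v,r}$. There are $O(\epsilon^{-1}\log(2\Delta))$ radii.

In Stage 2, let $E_j$ be the live requests whose routes contain $v$, grouped by the block in which they are due at $v$. There are at most $N^2$ requests, and the number of blocks is

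$$\beta\le1+\frac{m\ln(4\Delta)}{\ln(1+\eta)}=O\big(\epsilon^{-1}\log N\log(2\Delta)\big). \tag{17}$$

A request covered at $v$ restarts at $v$ or beyond it, so its new route does not contain $v$. Lemma 2 applies again, and $v$ relays $O(\beta L\log N)$ statistics. It also broadcasts at most $\beta m$ fusions. Requests that start at $v$ need no further broadcast, since their statistics are among the fusions already counted.

Lemma 2 was used $N|\mathcal R|+N\le N^2$ times. All its conclusions hold together with probability at least $1/2$. Multiplying the number of broadcasts by $L$ gives (10). □

If $H$ and $\Sigma$ vary with time and are known to the designer, one schedule can be designed for each slot. The stretch is unchanged, and each node sends at most $tB$ numbers during the first $t$ slots.

We now turn to performance. Define the *information deficit* of node $i$ under flooding by

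$$\Lambda_i=\sum_{r=0}^{\Delta-1}\big(J-J_i(r)\big)=\sum_{r=1}^{\Delta}r\big(J_i(r)-J_i(r-1)\big). \tag{18}$$

For tracking, consider the random walk

$$\theta_t=\theta_{t-1}+\nu_t,\qquad \nu_t\sim\mathcal N(0,\Gamma)\ \text{independent}, \tag{19}$$

with $\theta_0$ unknown. For $t>\Delta$, let $C_i(t)$ be the error covariance of the best linear unbiased estimator of $\theta_t$ at node $i$ under flooding. This estimator is the Kalman filter with a diffuse prior.

**Theorem 2.** *Every linear protocol with stretch $c$, and in particular that of Theorem 1 with $c=3+\epsilon$, has the following properties at every node $i$.*

*(a) Using private randomness, node $i$ can produce a vector $\tilde y_{j,s}$ by time $s+\lfloor c\,d(i,j)\rfloor$, for all $j$ and $s$, so that $(\tilde y_{j,s})$ has the same joint law as $(y_{j,s})$ for every sequence $(\theta_s)$.*

*(b) Let $\theta$ be static. Whenever $tJ-c\Lambda_i\succ0$, the estimator (9) is unbiased and*

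$$\operatorname{Cov}(\hat\theta_{i,t})\preceq(tJ-c\Lambda_i)^{-1}. \tag{20}$$

*Under any protocol, the Fisher information of node $i$ at time $t\ge\Delta$ is at most $tJ-\Lambda_i$.*

*(c) Under (19), for $t>\Delta$ and $t'\ge ct$, node $i$ has at time $t'$ an unbiased estimator of $\theta_{t'}$ with error covariance at most $c\,C_i(t)$.*

By part (a), any filter, test or stopping rule that a node could run under slowed flooding can be run with identical performance. Its proof is a causal version of the classical comparison of linear normal experiments [14].

*Proof:* (a) For $A\succeq0$, call a vector with law $\mathcal N(A\theta,A)$ an *$A$-sample*. The sum of independent $A$- and $A'$-samples is an $(A+A')$-sample, and it is sufficient for the pair. Conversely, an $(A+A')$-sample can therefore be split into independent $A$- and $A'$-samples by a randomization that does not involve $\theta$.

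Fix a slot. Let $U_r$ be the subspace of the statistics that node $i$ can compute by age $\lfloor cr\rfloor$, and let $J'_r$ be their information. Let $V_r$ be the subspace of the observations in $\mathcal B(i,r)$, and write $J_r=J_i(r)$. Both sequences of subspaces are nested, and $J'_r\succeq J_r$. All objects with index $-1$ are zero.

The vectors $\bar H^\top(P_{U_r}-P_{U_{r-1}})\bar y$ are independent $(J'_r-J'_{r-1})$-samples. Before step $r$, the node holds a $(J'_{r-1}-J_{r-1})$-sample in reserve. At age $\lfloor cr\rfloor$, it adds the new vector to the reserve and obtains a $(J'_r-J_{r-1})$-sample. It splits this into an output, which is a $(J_r-J_{r-1})$-sample, and a new reserve. By induction, the outputs and the current reserve are independent.

The $r$th output has the law of the sufficient statistic of $(P_{V_r}-P_{V_{r-1}})\bar y$. From it, the node draws a copy of that vector without knowing $\theta$. These copies have the correct joint law, and those with indices up to $r$ determine $\tilde y_j$ for $j\in\mathcal B(i,r)$. Different slots are treated independently.

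(b) By (3), the estimator (9) is unbiased with covariance $(\sum_sJ(F_{i,s,t}))^{-1}$. At age $a$, the information held about a slot is at least

$$J-\sum_{r\ge1:\ \lfloor cr\rfloor>a}\big(J_i(r)-J_i(r-1)\big).$$

Each increment is subtracted for at most $cr$ ages. Summing over $a=0,\dots,t-1$ and using (18) gives (20).

Under any protocol, the data of node $i$ are a possibly randomized function of the observations $y_{j,s}$ with $d(i,j)\le t-s$. Their information is $\sum_{a<t}J_i(a)$, which equals $tJ-\Lambda_i$ for $t\ge\Delta$.

(c) Write the flooding estimator as $\sum_{r=0}^{t-1}A_r\,y_{\mathcal B(i,r),t-r}$, and put $T_k=\sum_{r\ge k}A_rH_{\mathcal B(i,r)}$. Unbiasedness means that $T_0$ is the identity. Therefore

$$C_i(t)=\sum_{r=0}^{t-1}A_r\Sigma_{\mathcal B(i,r)}A_r^\top+\sum_{k=1}^{t-1}T_k\Gamma T_k^\top. \tag{21}$$

Draw $\xi$ uniformly from $[0,1)$, and let $a_r=\lfloor cr+\xi\rfloor$. These ages are strictly increasing and satisfy $a_0=0$, $a_r\ge\lfloor cr\rfloor$ and $a_{t-1}<t'$. By (a), node $i$ can form $\sum_rA_r\,\tilde y_{\mathcal B(i,r),t'-a_r}$ at time $t'$.

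Given $\xi$, this estimator is unbiased. Its error covariance is (21) with the $k$th term of the second sum multiplied by $a_k-a_{k-1}$. Since $\mathrm E[a_k-a_{k-1}]=c\ge1$, the claim follows. □

The next theorem shows that the constant 3 in (b) and (c), and hence in Theorem 1, is the best possible. The noises in it satisfy the Markov assumption of [1].

**Theorem 3.** *For every $c\in[1,3)$, there are $\gamma>0$ and arbitrarily large networks with $L=M=1$, noises that are Markov with respect to $G$, and a set $\mathcal I$ of nodes with common values $\Lambda_i=\Lambda$ and $C_i(t)=C(t)$, such that the following holds. For every linear or digital protocol of size $B\le\gamma N$ and every $t>\Delta$:*

*(a) for a static parameter, the average Fisher information of the nodes in $\mathcal I$ at time $t$ is less than $tJ-c\Lambda$, at every $\theta$;*

*(b) under (19) with $\Gamma=1$, any estimators of $\theta_t$ formed by these nodes at time $t$ have average mean square error greater than $c\,C(t)$.*

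*Proof:* Choose an integer $D$ with $3D-1>c(D+4)$, and set

$$T=3D,\qquad \sigma^2=4T^2(T+1),\qquad \rho=1/(9D). \tag{22}$$

*The network.* Take nodes $o$, $a$ and $b$, with an edge $ab$. For each $e=1,\dots,n$, add

- two nodes $p_e$ and $q_e$ that form a triangle with $o$;
- a *reference path* of $3D$ edges from $p_e$ to $a$;
- a *signal path* of $3D$ edges from $q_e$ to a new node $v_e$;
- a *relay path* of $2D$ edges from $v_e$ to $b$, with midpoint $i_e$.

Then $N=8Dn+3$ and $T\le\Delta\le12D$. Let $\mathcal I=\{i_1,\dots,i_n\}$.

In each slot, the observations are

$$y_o=\theta+\zeta,\qquad y_{p_e}=x_e,\qquad y_{q_e}=y_o+x_e+\xi_e, \tag{23}$$

where $\zeta$, $x_e$ and $\xi_e$ are independent centered Gaussians with variances $1$, $\sigma^2$ and $\rho^2$. Each later node of a signal path, and each inner node of a reference path, observes the value of its predecessor plus an independent $\mathcal N(0,\rho^2)$ perturbation. All other nodes, including $a$ and $b$, are *idle*: they observe independent standard Gaussian noise.

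This is a model of the form (1) with $H_i\in\{0,1\}$ and $\Sigma\succ0$. Its density factorizes over cliques of $G$, so the noises are Markov. Only the factor of $y_o$ involves $\theta$. Thus the score of one slot is $\zeta$, and $J=1$.

*Flooding.* Within distance $D+2$ of $i_e$ lie $v_e$ and the last inner node of the $e$th reference path. The difference of their observations is $\theta$ plus a noise of variance $1+6D\rho^2$. Hence

$$\Lambda\le D+2+6D\rho^2\Delta\le D+4,\qquad C(t)\le(D+2)+1+6D\rho^2\le D+4. \tag{24}$$

*What node $i_e$ can know.* Call the slots $t-T+1,\dots,t$ *recent*. Let $\Omega$ consist of all parameters and observations before these slots, the randomness of the protocol, the recent idle observations, and all recent perturbations of variance $\rho^2$. We condition on $\Omega$ in what follows.

From now on, $x_e\in\mathbb R^T$ collects the recent values at $p_e$, and $x=(x_1,\dots,x_n)$. Let $g\in\mathbb R^T$ have entries $y_{o,s}-\theta_{t-T}$ for recent $s$. In both (a) and (b), the vectors $g$ and $x$ are independent of each other and of $\Omega$. The entries of $g$ have variance at most $T+1$.

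Let $\Pi$ be the messages sent from $a$ to $b$ in slots $t-T+1,\dots,t-D-1$. Later messages on this link cannot influence any $i_e$ by time $t$. The recent observations that can influence $\Pi$ are made within distance $2D-2$ of $a$. Every such node is idle or lies on a reference path. Thus, given $\Omega$, $\Pi$ is a function of $x$ alone.

If the edge $ab$ is removed, every node within distance $T-1$ of $i_e$ is idle or lies on the $e$th signal path, and $a$ is not among these nodes. It follows that, given $\Omega$, everything known to $i_e$ at time $t$ is a function of

$$\mathcal D_e=(\Pi,\ x_e+g). \tag{25}$$

*The bottleneck.* We claim that

$$\sum_{e=1}^n\min\{1,2I(x_e;\Pi)\}\le2TB. \tag{26}$$

For a digital protocol, the independence of the $x_e$ gives $\sum_eI(x_e;\Pi)\le I(x;\Pi)\le TB\ln2$.

For a linear protocol, $\Pi$ is equivalent to $Px$, where $P$ is an orthogonal projection of rank at most $TB$. Let $P_{ee}$ be its $e$th diagonal block. Then $2I(x_e;\Pi)=-\ln\det(I_T-P_{ee})$, which is at most $2\operatorname{tr}P_{ee}$ when $\operatorname{tr}P_{ee}\le1/2$. Each term of (26) is therefore at most $2\operatorname{tr}P_{ee}$, and the claim follows.

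Whenever $I(x_e;\Pi)$ is finite,

$$\begin{aligned}I(g;\mathcal D_e)&=h(x_e+g\mid\Pi)-h(x_e\mid\Pi)\\&\le\frac T2\ln\Big(1+\frac{T+1}{\sigma^2}\Big)+I(x_e;\Pi)\le\frac1{8T}+I(x_e;\Pi).\end{aligned} \tag{27}$$

In case (a), let $X$ be the sum of the recent $\zeta_s$. In case (b), let $X=\theta_t-\theta_{t-T}$. In both cases, $X\sim\mathcal N(0,T)$ and $(X,g)$ is independent of $(x,\Omega)$. Hence $I(X;\mathcal D_e)\le I(g;\mathcal D_e)$. By the Gaussian rate–distortion bound [15], the minimum mean square error satisfies

$$\operatorname{mmse}(X\mid\mathcal D_e)\ge Te^{-2I(X;\mathcal D_e)}\ge T-\tfrac14-T\min\{1,2I(x_e;\Pi)\}.$$

The resulting bound is trivial if $I(x_e;\Pi)$ is infinite. Take $\gamma=1/(88DT^2)$, so that $B\le n/(8T^2)$. By (26),

$$\frac1n\sum_{e=1}^n\operatorname{mmse}(X\mid\mathcal D_e)\ge T-\frac12>c(D+4). \tag{28}$$

This holds for every value of $\Omega$.

In case (b), $\theta_t$ equals $X$ plus a function of $\Omega$, so (24) and (28) prove the claim.

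In case (a), we pass to Fisher information in the manner of [16]. The score of all observations is $S=\sum_{s\le t}\zeta_s$, with variance $t$. The score of the data of $i_e$ is the conditional expectation of $S$ given those data. Their Fisher information is therefore $t$ minus the minimum mean square error of estimating $S$ from them. Since $S$ equals $X$ plus a function of $\Omega$, (28) bounds the average information by $t-T+\frac12$. By (24), this is less than $t-c\Lambda$. □

## 5. EXAMPLES

We give two examples that can be evaluated exactly. In both, $L=M=1$, $H_i=1$, and the noises are independent with unit variance.

First, consider a static parameter on any graph. The recursion of [1], with a doubly stochastic matrix $Q$, gives the estimate $t^{-1}\sum_{a<t}\sum_j(Q^a)_{ij}\,y_{j,t-a}$. Its variance is

$$\frac1{t^2}\sum_{a=0}^{t-1}\sum_j(Q^a)_{ij}^2\ \ge\ \frac1{Nt}\Big(1+\frac{N-1}t\Big), \tag{29}$$

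because the inner sum equals 1 for $a=0$ and is always at least $1/N$. The recursion thus needs at least $N-1$ slots to come within a factor of two of the centralized Cramér–Rao bound, whatever the connectivity. In this example, $\Lambda_i=N\bar d_i$, where $\bar d_i=N^{-1}\sum_jd(i,j)$. By (20), the proposed estimator is within a factor of two as soon as $t\ge2(3+\epsilon)\bar d_i$. On an expander, this is of order $\log N$.

Second, we show that some growth with $N$ in (10) is necessary. Let $i$ be an end node of a path, and consider any linear protocol with stretch $c$. Put $r_1=1$ and $r_{k+1}=\lfloor cr_k\rfloor+1$. The number $K$ of indices with $r_k\le N-1$ is at least $\log(N-1)/\log(c+1)$.

Since $J_i(r_k)>J_i(r_k-1)$, the node must compute, for each slot, a linear function of that slot's observations whose farthest nonzero coefficient is at a distance in $[r_k,\lfloor cr_k\rfloor]$. Over all $k$ and all slots, these functions and the node's own observations are linearly independent. By time $t$, the node must therefore have received at least $K(t-cN)$ numbers over its only link. Letting $t\to\infty$ gives

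$$B\ge\frac{\log(N-1)}{\log(c+1)}. \tag{30}$$

## 6. CONCLUSION

We determined the worst-case cost of short messages for known linear models with Gaussian noises that are correlated in space and independent over time. Polylogarithmic messages reproduce flooding at every node with slowdown $3+\epsilon$. The same factor bounds the information deficit for a static parameter and the steady-state error covariance for a random walk. On some networks with Markov noises, no linear or digital protocol with sublinear message size attains a constant below 3.

Several questions remain. The best message size for constant stretch lies between the orders $\log N$ and $\log^3N$. Our protocol sends exact real numbers, and we have not analyzed their quantization. It is also designed centrally. We do not know whether constant stretch is possible when the observation matrices are revealed only locally and online, as in [1]. Temporally correlated noises are not covered by our results.
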